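# Projection Neural Networks for Sparse Regression with Cardinality Penalty Converge to Strong Local Minimizers without Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex loss plus a cardinality penalty over a box. Li and Bian proposed a projection neural network whose accumulation points are local minimizers except in a special case, which they repair with a second network. We prove that, under an explicit bound on the smoothing parameter, the repair is unnecessary for almost every initial point. The whole trajectory of the unchanged network converges to a local minimizer with a larger lower bound on its nonzero entries, and the objective error is $o(1/t)$. No strict convexity, Kurdyka–Łojasiewicz property or nondegeneracy is assumed. A second smoothing scheme covers nonsmooth losses and gives a lower bound independent of the dimension $n$. Its exceptional initial points have Hausdorff dimension at most $n-1$, which is sharp. Finally, a network with adaptive thresholds attains the same convergence from every initial point.

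## 1. Introduction

In compressed sensing and variable selection, one looks for a vector that fits the data and has few nonzero entries. A direct model is
$$
\min\ F(x):=f(x)+\lambda\|x\|_0\quad\text{s.t.}\quad x\in\mathcal X:=\{x\in\mathbb R^n:0\le x\le \upsilon\},\tag{1}
$$
where $f:\mathbb R^n\to\mathbb R$ is convex, $\lambda>0$, $\underline\upsilon:=\min_i\upsilon_i>0$, and $\|x\|_0$ counts the nonzero entries of $x$. Such problems are NP-hard in general [1]. The usual target is therefore a local minimizer whose nonzero entries are bounded away from zero.

Iterative hard thresholding and smoothing proximal gradient methods find local minimizers of (1) [2, 3, 4], and extrapolation gives accelerated rates [4]. These methods make discontinuous decisions at each step. A neural network intended for analog circuits is modeled instead by a differential equation, and the theory for such networks is much less complete.

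Li and Bian [5] introduced a projection neural network for (1) when $\nabla f$ is Lipschitz continuous on $\mathcal X$ and $\|\nabla f\|_\infty\le G$ there. Their smoothing parameter decreases to $\mu^*/2$, where
$$
0<\mu^*<\min\Big\{\underline\upsilon,\ \frac{3\lambda}{2(\|\upsilon\|_\infty+G)},\ \frac{2\lambda}{nG}\Big\}.\tag{2}
$$
They proved that the nonzero entries of an accumulation point are at least $\mu^*/6$, and that the point is a local minimizer if no entry lies in $[\mu^*/6,\mu^*/2)$. Otherwise the point is truncated and passed to a second network, whose limit is a local minimizer with no asserted lower bound. Convergence of the first network was obtained only when $f$ is strictly convex and the special case does not occur. The later networks in [6, 7] allow nonsmooth losses. Their optimality results also concern accumulation points and exclude a special case.

The special case resembles convergence to a saddle point. However, the avoidance theorems in [8, 9, 10] rest on center-stable manifolds or sets, and need the dynamics near the saddle to be a small Lipschitz perturbation of linear dynamics. Here the projection, the derivative of the penalty and $\nabla f$ may all have kinks at the saddle.

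We use volume growth instead. This follows the idea of Rantzer's divergence criterion [11] and the relation between escape rates and dimension [12]. Our Lyapunov function comes from the theory of convex projection dynamics [13, 14]. We combine it with a local inequality similar to the weak Minty condition of [15]. The main contributions are as follows.

- For the network of [5], almost every trajectory converges to a local minimizer whose nonzero entries are at least $\mu^*/2$, with objective error $o(1/t)$ (Theorem 2). When the constants of the problem are fixed, the admissible lower bound has order $n^{-1/2}$, compared with $n^{-1}$ under (2). For quadratic losses, (2) and $\mu^*\le2G$ already imply our hypotheses.
- If the smoothing schedule has exponent $\beta>1/2$, then every trajectory of that network converges (Theorem 1). From a random initial point, an approximate solution is reached in an explicit time with high probability (Theorem 3).
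- With a second smoothing scheme, almost sure convergence holds for nonsmooth convex losses and every lower bound $\nu<\min\{\underline\upsilon,\lambda/G\}$. The exceptional set has dimension at most $n-1$ (Theorem 2).
- With one additional integrator per entry, there are no exceptional initial points and no curvature condition (Theorem 4).

Section 2 collects preliminary facts, and Section 3 describes the two smoothing schemes. Section 4 analyzes the network, and Section 5 treats adaptive thresholds. Section 6 gives examples on the sharpness of the results.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $s_+=\max\{s,0\}$, and $\partial_i$ is the partial derivative in $x_i$. We write $\operatorname{vol}$ for Lebesgue measure and $\dim_H$ for Hausdorff dimension. The letter $C$ denotes positive constants that do not depend on time.

## 2. Preliminaries

The projection $P_{\mathcal X}$ acts on each entry by a nondecreasing $1$-Lipschitz function. Taking $w=x-g$ in the inequality $\langle w-P_{\mathcal X}(w),P_{\mathcal X}(w)-z\rangle\ge0$, valid for $z\in\mathcal X$, gives the following.

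**Proposition 1.** *Let $x,z\in\mathcal X$, $g\in\mathbb R^n$ and $r=P_{\mathcal X}(x-g)-x$. Then*
$$
\langle r,x-z\rangle+\langle g,r\rangle\le-\langle g,x-z\rangle-\|r\|^2 .
$$
*In particular, $\langle g,r\rangle\le-\|r\|^2$.*

**Proposition 2** ([4, Eq. (5)]). *A point $x^*\in\mathcal X$ is a local minimizer of (1) if and only if it minimizes $f$ on $\mathcal X(x^*):=\{x\in\mathcal X:x_i=0\text{ whenever }x_i^*=0\}$.*

Following [3], a local minimizer is called **$\nu$-strong** if all its nonzero entries are at least $\nu>0$. The output $\hat x$ of a state $x$ is obtained by setting to zero the entries smaller than $\nu/2$.

Suppose that $|f(x)-f(z)|\le G\|x-z\|_1$ on $\mathcal X$. Let $x^*$ be a $\nu$-strong local minimizer and $I=\{i:x_i^*=0\}$. If $x\in\mathcal X$ and $\|x-x^*\|<\nu/2$, then $\hat x$ has the same support as $x^*$, and Proposition 2 gives
$$
0\le F(\hat x)-F(x^*)\le f(x)-f(x^*)+G\sum_{i\in I}x_i.\tag{3}
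$$

**Definition 1.** A trajectory $x(t)$ **solves (1) at level $\nu$** if it converges to a $\nu$-strong local minimizer $x^*$ and $F(\hat x(t))-F(x^*)=o(1/t)$.

The output of such a trajectory identifies the support of $x^*$ in finite time. We also need Liouville's formula for Lipschitz vector fields.

**Proposition 3.** *Let $b:\mathbb R^n\times[0,T]\to\mathbb R^n$ be continuous, and Lipschitz in $x$ uniformly in $t$. Let $\Phi_t$ be its flow. For almost every $x_0$, the map $b(\cdot,t)$ is differentiable at $\Phi_t(x_0)$ for almost every $t$. Moreover,*
$$
\operatorname{vol}\Phi_T(\mathcal X)=\int_{\mathcal X}\exp\Big(\int_0^T\operatorname{div}b(\Phi_t(x_0),t)\,dt\Big)dx_0 .
$$

*Proof.* See Appendix A.

## 3. Smoothing functions of $\|x\|_0$ on $\mathcal X$

At time $t$ we replace $f$ by a smooth convex function $f_t$, and $\lambda\|x\|_0$ by $\sum_ip(x_i,t)$, where
$$
p(s,t)=\int_0^s\varphi(u,t)\,du,\qquad \varphi(s,t)=\min\{\sigma(t),\ \kappa(t)(\mu(t)-s)_+\},\qquad \mu(t)=\nu+\varepsilon(t).
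$$
Thus $p(\cdot,t)$ is first linear with slope $\sigma$, then concave with second derivative $-\kappa$, and then constant.

**Scheme I.** Let $f$ be continuously differentiable with Lipschitz gradient on $\mathcal X$. For $\mu^*,\varepsilon_0,\beta>0$, put
$$
f_t=f,\quad \nu=\frac{\mu^*}2,\quad \varepsilon(t)=\frac{\varepsilon_0}{(t+1)^{\beta}},\quad \sigma(t)=\frac{3\lambda}{2\mu(t)},\quad \kappa(t)=\frac{9\lambda}{4\mu(t)^2}.
$$
This is exactly the smoothing function and schedule of [5], with $\alpha_0=2\varepsilon_0$ in their notation. For $s\ge\mu/3$ we have $p=\lambda-\varphi^2/(2\kappa)$. Since $p$ depends only on $s/\mu$, for $s\ge0$ we also have
$$
0\le\partial_tp=\frac s\mu\,\varphi\,|\dot\varepsilon|\le\varphi\,|\dot\varepsilon|.\tag{4}
$$

**Scheme II.** Here $f$ may be nonsmooth. Let $\tilde f(x,\eta)$ be continuously differentiable for $\eta>0$ and convex in $x$. Assume that there are $c,\eta_0>0$ such that, on $\mathcal X\times(0,\eta_0]$,
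$$
\lim_{\eta\downarrow0}\tilde f(x,\eta)=f(x),\qquad 0\le\partial_\eta\tilde f\le c,\qquad \nabla_x\tilde f(\cdot,\eta)\text{ is }(c/\eta)\text{-Lipschitz}.
$$
Every convex $f$ has such a smoothing with bounded gradients, namely $\int f(x+\eta z)\chi(z)\,dz$ for a smooth, even, compactly supported probability density $\chi$. If $f$ is as in Scheme I, one may take $\tilde f=f$. For $\nu,\varepsilon_0>0$, put
$$
f_t=\tilde f(\cdot,\eta(t)),\quad \eta(t)=\frac{\eta_0}{(t+1)^2},\quad \varepsilon(t)=\frac{\varepsilon_0}{(t+1)^3},\quad \sigma=\frac\lambda\nu,\quad \kappa(t)=\frac{\sigma}{\varepsilon(t)} .
$$
The concave part of $p$ is now the shrinking interval $[\nu,\nu+\varepsilon]$. On $\mathcal X$,
$$
0\le f_t-f\le c\eta,\qquad 0\le p(s,t)-\sigma\min\{s,\nu\}\le\frac{\sigma\varepsilon}2,\qquad \partial_tf_t\le0,\qquad\partial_tp\le0.\tag{5}
$$

In both schemes, $G>0$ denotes a bound for $\|\nabla f_t\|_\infty$ on $\mathcal X$ that is valid for all $t$, so (3) applies. Let $L_i(t)$ be a Lipschitz constant of $\partial_if_t$ in the single variable $x_i$ on $\mathcal X$. We take it constant in Scheme I and equal to $c/\eta(t)$ in Scheme II. Define
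$$
\Lambda(t)=\sum_{i=1}^n\max\{1,L_i(t)\},\qquad \varrho=\lim_{t\to\infty}\frac{\Lambda(t)}{\kappa(t)}.
$$
Then $\varrho=\Lambda(\mu^*)^2/(9\lambda)$ in Scheme I, and $\varrho=0$ in Scheme II.

The Hessian of $f_t$ exists almost everywhere in $\mathcal X$ and is positive semidefinite with trace at most $\Lambda(t)$. Hence $\nabla f_t$ is $\Lambda(t)$-Lipschitz on $\mathcal X$. The functions $\sigma,\kappa,\Lambda$ are nondecreasing, and
$$
1+\kappa(T)+\Lambda(T)=o\Big(\int_0^T\kappa\,dt\Big)\quad\text{as }T\to\infty.\tag{6}
$$
We write $\sigma_\infty$ and $\kappa_\infty$ for the limits of $\sigma$ and $\kappa$.

## 4. Neural network

Let $V(x,t)=f_t(x)+\sum_ip(x_i,t)$ and $g=\nabla_xV$. For $\gamma>0$, consider
$$
\dot x(t)=\gamma\,r(x(t),t),\qquad r(x,t):=-x+P_{\mathcal X}[x-g(x,t)],\qquad x(0)=x_0\in\mathcal X.\tag{7}
$$
With Scheme I, this is the network of [5]. Along a solution we abbreviate $V(x(t),t)$ by $V(t)$, and similarly for $r$ and $g$. The following assumption holds throughout this section. In Scheme I it is weaker than (2).

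**Assumption 1.** $\nu<\underline\upsilon$ and $\sigma_\infty>G$.

The formula for $r$ shows that the linear part of the penalty drives an entry to zero:
$$
\varphi(x_i,t)=\sigma(t)>G\quad\Longrightarrow\quad r_i\le-\min\{x_i,\ \sigma(t)-G\}.\tag{8}
$$

### 4.1. Basic dynamic properties

For Scheme I, the existence and dissipation statements below are essentially those of [5].

**Lemma 1.** *Network (7) has a unique global solution. It stays in $\mathcal X$, and in the interior of $\mathcal X$ if it starts there. For every $z\in\mathcal X$,*
$$
\dot V\le-\gamma\|r\|^2+\partial_tV,\tag{9}
$$
$$
\frac d{dt}\Big[\tfrac12\|x-z\|^2+V\Big]\le-\gamma\langle g,x-z\rangle+\partial_tV.\tag{10}
$$
*The functions $(\partial_tV)_+$ and $\|r\|^2$ are integrable on $[0,\infty)$, and $V(t)$ converges. In Scheme I,*
$$
\|r(t)\|^2\le C\int_{t-1}^t\|r(s)\|^2ds+Ct^{-2}\qquad(t\ge1),\tag{11}
$$
*so that $r(t)\to0$.*

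*Proof.* See Appendix B.

### 4.2. Convergence of the whole trajectory

In this subsection, for Scheme I we also assume
$$
\kappa_\infty>L,\quad\text{that is,}\quad \mu^*<3\sqrt{\lambda/L},\tag{12}
$$
where $L>0$ is a Lipschitz constant of $\nabla f$ on $\mathcal X$.

The function $V(\cdot,t)$ need not be convex near an accumulation point. This can happen even at a $\nu$-strong local minimizer, because an entry may equal $\nu$. The next lemma controls the resulting loss in (10).

**Lemma 2.** *Let $x^*$ be an accumulation point of a solution of (7). There are a ball $U$ centered at $x^*$ and constants $T,c_1,C>0$ such that the following hold whenever $t\ge T$ and $x=x(t)\in U$.*

*(i) In Scheme I, $\langle g,x-x^*\rangle\ge-C(\|r\|^2+\varepsilon^2)$.*

*(ii) In either scheme, suppose that $x^*$ is a $\nu$-strong local minimizer. Put*
$$
H=f(x)-f(x^*)+\sigma(t)\sum_{i:\,x_i^*=0}x_i,
$$
*and let $\omega=\|r\|^2$ in Scheme I and $\omega=(t+1)^{-2}$ in Scheme II. Then $H\ge F(\hat x)-F(x^*)\ge0$, and*
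$$
\langle g,x-x^*\rangle\ge c_1\big(H+t(\partial_tV)_+\big)-C\omega,\tag{13}
$$
$$
c_1H-C\omega\le V-F(x^*)\le H+C\omega.\tag{14}
$$

*Proof.* See Appendix C.

**Theorem 1.** *Suppose that Assumption 1 holds, together with (12) in Scheme I.*

*(i) If one accumulation point of a solution of (7) is a $\nu$-strong local minimizer, then the solution solves (1) at level $\nu$.*

*(ii) In Scheme I with $\beta>1/2$, the solution converges for every $x_0\in\mathcal X$.*

*Proof.* Let $x^*$ be the given accumulation point in (i), or any accumulation point in (ii). In case (ii), $\varepsilon^2$ is integrable. In both cases, Lemmas 1 and 2 give an integrable function $\zeta\ge0$ such that
$$
\frac d{dt}\Big[\tfrac12\|x-x^*\|^2+V\Big]\le\zeta(t)\qquad\text{whenever }t\ge T,\ x(t)\in U .
$$
Hence, if $t_0\ge T$ and the solution stays in $U$ on $[t_0,t]$, then
$$
\tfrac12\|x(t)-x^*\|^2\le\tfrac12\|x(t_0)-x^*\|^2+\sup_{s\ge t_0}|V(s)-V(t_0)|+\int_{t_0}^\infty\zeta\,ds.
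$$
The right side tends to zero along a sequence of times $t_0$. For a late time in this sequence, the solution therefore never reaches the boundary of $U$ again. The same inequality then gives $x(t)\to x^*$. This proves (ii) and the convergence in (i).

For the rate in (i), insert (13) in (10) and integrate. This shows that $H$ and $t(\partial_tV)_+$ are integrable near infinity. By (14), so is $|e|$, where $e(t)=V(t)-F(x^*)$. From (9),
$$
\frac d{dt}(te)+\gamma t\|r\|^2\le|e|+t(\partial_tV)_+ .
$$
The right side is integrable, so $te(t)$ has a limit in $[-\infty,\infty)$. The limit is $0$ because $|e|$ is integrable. Integrating the inequality now gives $\int^\infty t\|r\|^2dt<\infty$.

By (11), it follows that $\omega=o(1/t)$ in Scheme I. The same is obvious in Scheme II. Thus (14) gives $H=o(1/t)$, and Lemma 2(ii) completes the proof. ∎

### 4.3. The correction is almost never needed

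For $\delta\ge0$, call an index $j$ **$\delta$-active** at $(x,t)$ if
$$
\delta<\varphi(x_j,t)<\sigma(t)-\delta\quad\text{and}\quad\delta<x_j-g_j(x,t)<\upsilon_j-\delta .
$$
Let $N(x,t)$ be the number of $0$-active indices. For such an index, $x_j$ lies in the concave part of the penalty and the projection does not act on the $j$th entry.

The next two lemmas show that a failing trajectory is active at nearly all times, and that activity expands volume.

**Lemma 3.** *Suppose that no accumulation point of a solution of (7) is a $\nu$-strong local minimizer. Then there is an integer $m\ge1$ such that the set of times with no $(1/m)$-active index has measure at most $m$.*

*Proof.* See Appendix D.

**Lemma 4.** *Let $x(t;x_0)$ be the solution of (7). For every $T>0$,*
$$
\int_{\mathcal X}\exp\Big(\gamma\int_0^T\big[\kappa(t)N(x(t;x_0),t)-\Lambda(t)\big]dt\Big)dx_0\le\operatorname{vol}\mathcal X.
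$$

*Proof.* See Appendix E.

We now state the main result.

**Theorem 2.** *Let $\mathcal N$ be the set of $x_0\in\mathcal X$ for which the solution of (7) does not solve (1) at level $\nu$.*

*(i) In Scheme I, let $\gamma,\varepsilon_0,\beta>0$ be arbitrary and let*
$$
0<\mu^*<\min\Big\{2\underline\upsilon,\ \frac{3\lambda}G,\ 3\sqrt{\frac\lambda\Lambda}\Big\}.\tag{15}
$$
*Then $\varrho<1$ and*
$$
\dim_H\mathcal N\le n-\frac{1-\varrho}{1+\varrho}.
$$

*(ii) In Scheme II, let $\nu<\min\{\underline\upsilon,\lambda/G\}$. Then $\dim_H\mathcal N\le n-1$. For $x_0\notin\mathcal N$, the limit satisfies $F(x^*)\le F(x_0)+c\eta_0+n\sigma\varepsilon_0/2$.*

*In both cases $\mathcal N$ has Lebesgue measure zero.*

*Proof.* In both cases Assumption 1 holds and $\varrho<1$. In Scheme I, (12) holds with $L=\Lambda$. Let $\mathcal N_m$ be the set of initial points for which the conclusion of Lemma 3 holds with the integer $m$. Theorem 1(i) and Lemma 3 give $\mathcal N\subseteq\bigcup_m\mathcal N_m$. It suffices to bound the dimension of each $\mathcal N_m$.

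We first compare two solutions. For $x,z\in\mathcal X$, there are $q_i\in[0,1]$ and $k_i\in[0,\kappa]$ such that
$$
r_i(x,t)-r_i(z,t)=-(x_i-z_i)+q_i\big[(1+k_i)(x_i-z_i)-\partial_if_t(x)+\partial_if_t(z)\big].
$$
Hence $\langle r(x,t)-r(z,t),x-z\rangle\le(\kappa+\Lambda)\|x-z\|^2$, and
$$
\|x(t;x_0)-x(t;z_0)\|\le\exp\Big(\gamma\int_0^t(\kappa+\Lambda)\,ds\Big)\|x_0-z_0\|.\tag{16}
$$
Define
$$
d_T=\frac{\exp\big(-\gamma\int_0^T(\kappa+\Lambda)\,dt\big)}{m\,(1+\kappa(T)+\Lambda(T))},\qquad E_T=\{z_0\in\mathcal X:\operatorname{dist}(z_0,\mathcal N_m)<d_T\}.
$$
Let $x_0\in\mathcal N_m$ and $z_0\in\mathcal X$ satisfy $\|z_0-x_0\|<d_T$. The functions $\varphi(x_j,t)$ and $x_j-g_j(x,t)$ are $(1+\kappa+\Lambda)$-Lipschitz in $x$. By (16), for $t\le T$, an index that is $(1/m)$-active at $x(t;x_0)$ is $0$-active at $x(t;z_0)$. Therefore
$$
\int_0^T\kappa\,N(x(t;z_0),t)\,dt\ge\int_0^T\kappa\,dt-m\kappa(T)\qquad\text{for all }z_0\in E_T .
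$$
Put $\Gamma=\gamma\int_0^T\kappa\,dt$. Lemma 4 and (6) give, as $T\to\infty$,
$$
\operatorname{vol}E_T\le e^{-(1-\varrho+o(1))\Gamma},\qquad d_T=e^{-(1+\varrho+o(1))\Gamma}.
$$

Take a maximal $d_T$-separated subset of $\mathcal N_m$. The open balls of radius $d_T/2$ around its points are disjoint. For large $T$, at least a fraction $2^{-n}$ of each ball lies in $\mathcal X$, and hence in $E_T$. The number of points is thus at most
$$
Cd_T^{-n}\operatorname{vol}E_T\le d_T^{-n+\frac{1-\varrho}{1+\varrho}+o(1)} .
$$
The balls of radius $d_T$ around these points cover $\mathcal N_m$, and $d_T\to0$. This proves both dimension bounds.

Finally, consider Scheme II with $x_0\notin\mathcal N$. By (5) and (9), $V(t)$ is nonincreasing, and it tends to $F(x^*)$ by the proof of Theorem 1. Bounding $V(0)$ by (5) gives the stated inequality. ∎

**Corollary 1.** *Let $f$ be a convex quadratic function, such as $\|Ax-b\|^2$. If $\mu^*$ satisfies (2) and $\mu^*\le2G$, then Theorem 2(i) applies with $\varrho<4/9$.*

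*Proof.* Take $L_i=\partial_i^2f$. Along an edge of $\mathcal X$ in direction $i$, the derivative $\partial_if$ changes by $L_i\upsilon_i$, so $L_i\le2G/\upsilon_i\le2G/\mu^*$. Hence $\Lambda\le2nG/\mu^*$. By (2), $\kappa_\infty=9\lambda/(\mu^*)^2>9nG/(2\mu^*)$, which gives $\varrho<4/9$. The first two bounds in (15) follow directly from (2). ∎

**Remark 1.** Under (2), the lower bound $\mu^*/6$ of [5] is less than $\lambda/(3nG)$. Theorem 2(i) allows any lower bound below $\min\{\underline\upsilon,\frac{3\lambda}{2G},\frac32\sqrt{\lambda/\Lambda}\}$ for the same network. Scheme II requires no knowledge of $\Lambda$.

Lemma 4 also gives a bound in finite time.

**Theorem 3.** *In Scheme I, suppose that $\mu(0)<\underline\upsilon$, $\sigma(0)>G$ and $\kappa(0)>\Lambda$. Let $0<\tau<\min\{\nu,\ \sigma(0)-G,\ \underline\upsilon-\mu(0)\}$ and $0<\delta<1$. Put*
$$
\Delta=G\|\upsilon\|_1+n\lambda+n\sigma_\infty\varepsilon_0,\qquad T=\frac{\Delta\tau^{-2}+\kappa(0)^{-1}\ln(1/\delta)}{\gamma\,(1-\Lambda/\kappa(0))}.
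$$
*Let $x_0$ be uniformly distributed on $\mathcal X$. With probability at least $1-\delta$, there is $t\le T$ such that $x=x(t)$ and $S=\{i:x_i>\nu\}$ satisfy*
$$
\sum_{i\notin S}x_i^2+\sum_{i\in S}\big(x-P_{\mathcal X}[x-\nabla f(x)]\big)_i^2\le\tau^2 .
$$

Under (15), the hypotheses hold for all small $\varepsilon_0$. A point at which the left side vanishes is a $\nu$-strong local minimizer.

*Proof.* By Lemma 4 and Markov's inequality, with probability at least $1-\delta$,
$$
\kappa(0)\int_0^TN\,dt\le\Lambda T+\gamma^{-1}\ln(1/\delta).
$$
In that event, $N=0$ on a subset of $[0,T]$ of measure at least $\Delta/(\gamma\tau^2)$. By (4) and (9), $\gamma\int_0^T\|r\|^2dt\le\Delta$. So there is $t\le T$ with $N=0$ and $\|r\|\le\tau$.

At this time, consider an index with $x_i<\mu(t)$. Then $\varphi(x_i,t)>0$. Also $x_i+r_i<\upsilon_i$, so $x_i-g_i<\upsilon_i$. If $x_i-g_i>0$, then $r_i=-g_i$ and $\varphi(x_i,t)\le G+\tau<\sigma(t)$, which contradicts $N=0$. Hence $x_i=-r_i\le\tau$ and $i\notin S$.

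Every other index belongs to $S$ and has $\varphi(x_i,t)=0$. The sum in the statement therefore equals $\|r\|^2$. ∎

## 5. Extension to every initial point

Section 6 shows that the exceptional set of (7) can be nonempty. To remove it, we give each entry its own threshold $\mu_i$, which rises while the penalty acts on that entry. The proof separates bounded from unbounded thresholds, an argument familiar from adaptive control [16].

Let $f_t$ and $G$ be as in Scheme II. Fix constants $\sigma>G$ and $\gamma,\vartheta,\kappa,\nu>0$, and consider
$$
\begin{cases}
\dot x=\gamma\big(-x+P_{\mathcal X}[x-\nabla f_t(x)-\psi]\big),& x(0)=x_0\in\mathcal X,\\
\dot\mu_i=\vartheta\psi_i,\quad \psi_i=\min\{\sigma,\kappa(\mu_i-x_i)_+\},& \mu_i(0)=\nu,\quad i=1,\dots,n.
\end{cases}\tag{17}
$$

**Theorem 4.** *For every $x_0\in\mathcal X$, network (17) has a unique global solution, and $x(t)$ solves (1) at level $\nu$. If $f_t=f$ and $\kappa\nu\ge\sigma$, the possible limits are exactly the $\nu$-strong local minimizers.*

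*Proof.* Existence, uniqueness and $x(t)\in\mathcal X$ follow as in Lemma 1. Write $r=\dot x/\gamma$.

Each $\mu_i$ is nondecreasing. Let $I=\{i:\mu_i(t)\to\infty\}$. For $i\in I$, eventually $\psi_i=\sigma$, and then $x_i\to0$ as in (8).

Let $u(t)$ be $\psi(t)$ with the entries in $I$ replaced by zero. The other thresholds are bounded, so $\int_0^\infty\|u\|dt<\infty$. Since $u$ is Lipschitz in $t$, it tends to zero. From now on, let $t$ be so large that $\psi_i=\sigma$ for $i\in I$ and $u_j=\kappa(\mu_j-x_j)_+$ for $j\notin I$.

Put $Q(x)=f(x)+\sigma\sum_{i\in I}x_i$ and $Q^*=\min_{\mathcal X}Q$. Define $Q_t$ in the same way from $f_t$, so that $\nabla f_t+\psi=\nabla Q_t+u$. Let $z$ minimize $Q$ on $\mathcal X$. Proposition 1, convexity and the bounds on $f_t$ in (5) give
$$
\frac d{dt}\Big[\tfrac12\|x-z\|^2+Q_t(x)\Big]\le-\gamma(Q(x)-Q^*)+C(\eta+\|u\|).
$$
Thus the bracket converges and $Q(x(t))-Q^*$ is integrable. The latter function is Lipschitz in $t$, so it tends to zero. Consequently every accumulation point minimizes $Q$, and $\|x(t)-z\|$ converges for every minimizer $z$. Taking $z$ to be an accumulation point $x^*$ gives $x(t)\to x^*$.

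We have $x_i^*=0$ for $i\in I$. Since $u\to0$, we also have $x_j^*\ge\lim\mu_j\ge\nu$ for $j\notin I$. As $Q=f$ on $\mathcal X(x^*)$, Proposition 2 shows that $x^*$ is a $\nu$-strong local minimizer.

For the rate, put $e=Q_t(x)-Q^*-\|u\|^2/(2\kappa)$. By Proposition 1,
$$
\dot e=\langle\nabla Q_t+u,\dot x\rangle+\partial_tQ_t-\vartheta\|u\|^2\le-\gamma\|r\|^2-\vartheta\|u\|^2 .
$$
So $e$ decreases to zero. It is bounded above by the integrable function $Q(x)-Q^*+c\eta$, and hence $e=o(1/t)$. Since $\|\dot u\|\le\kappa(\vartheta\|u\|+\gamma\|r\|)$ almost everywhere,
$$
\|u(t)\|^2\le2\int_t^\infty\|u\|\,\|\dot u\|\,ds\le C\int_t^\infty(\|u\|^2+\|r\|^2)\,ds\le Ce(t).
$$
Therefore $Q(x(t))-Q^*\le e+\|u\|^2/(2\kappa)=o(1/t)$, and (3) gives the rate.

Finally, let $f_t=f$ and $\kappa\nu\ge\sigma$, and let $x^*$ be any $\nu$-strong local minimizer. Then $x(t)\equiv x^*$ solves (17), with $\mu_i\equiv\nu$ on the support of $x^*$ and $\mu_i=\nu+\vartheta\sigma t$ elsewhere. ∎

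## 6. Examples

### 6.1. The dimension $n-1$ is attained

Let $\mathcal X=[0,1]^n$, $f_t=f=\frac12\sum_i(x_i-\frac12)^2$ and $G=\frac12$. Use either scheme with $\mu(0)<\frac12<\sigma(0)$. The entries of (7) evolve independently, and local minimizers have entries in $\{0,\frac12\}$.

An entry that is below $\nu/3$ at some time tends to $0$ by (8). An entry that is above $\mu(0)$ at some time satisfies $\dot x_i=\gamma(\frac12-x_i)$ afterwards. By continuous dependence, the initial values leading to $0$ and to $\frac12$ form two disjoint, nonempty, relatively open subsets of $[0,1]$.

Some $\xi\in[0,1]$ belongs to neither subset. Hence $\mathcal N\supseteq\{\xi\}\times[0,1]^{n-1}$. The dimension bound in Theorem 2(ii) is therefore exact, and the one in Theorem 2(i) is asymptotically exact as $\mu^*\downarrow0$.

### 6.2. The threshold $\varrho=1$ cannot be raised

Let $n=1$ and use Scheme I with parameters satisfying (2), which implies $\kappa_\infty>6$. Take any $L>\kappa_\infty$ and $0<d<G/\kappa_\infty$. Put $\bar x=\nu-d$, which lies in $(\nu/3,\nu)$. Define the Huber-type loss $f$ by
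$$
f'(x)=P_{[-G,G]}\big(L(x-\bar x)-\kappa_\infty d\big).
$$
Near $\bar x$ we have $g(x,t)=(L-\kappa_\infty)(x-\bar x)+O(\varepsilon(t))$. For small $\varepsilon_0$, a small interval around $\bar x$ is invariant. Since $r(t)\to0$, all solutions starting there converge to $\bar x$. But $f'(\bar x)\ne0$, so $\bar x$ is not a local minimizer.

Here $\varrho=L/\kappa_\infty$ can be any number greater than $1$. In particular, for general losses, (2) alone does not make the correction unnecessary almost everywhere.

### 6.3. The exponent in the rate is exact

Let $\mathcal X=[0,1]$ and $f_t=f=|x-\frac12|^k$ with $k>2$, and take the initial threshold below $\frac12$. From an initial point slightly above $\frac12$, both (7) and (17) reduce to $\dot x=-\gamma k(x-\frac12)^{k-1}$. The objective error has order $t^{-k/(k-2)}$. Thus no bound $O(t^{-1-\delta})$ with a fixed $\delta>0$ holds for all losses.

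## 7. Conclusions

Under (15), the network of Li and Bian converges to a strong local minimizer from almost every initial point, without correction and with objective error $o(1/t)$. Shrinking the concave part of the penalty extends this result to nonsmooth losses and to a lower bound independent of $n$. Adaptive thresholds extend it to every initial point. We have not determined whether $\Lambda$ in (15) can be replaced by the Lipschitz constant of $\nabla f$, or whether $\beta>1/2$ is necessary in Theorem 1(ii).

## Appendix A. Proof of Proposition 3

By Gronwall's inequality, each $\Phi_t$ is bi-Lipschitz, so preimages of null sets are null. The theorems of Rademacher and Fubini give the first assertion.

Fix such an $x_0$ and put $A(t)=D_xb(\Phi_t(x_0),t)$. Let $\dot M=AM$, with $M(0)$ the identity. The function $v(t)=\Phi_t(x_0+h)-\Phi_t(x_0)-M(t)h$ satisfies $\dot v=Av+E(t,h)$ and $v(0)=0$. Here $\|E(t,h)\|\le C\|h\|$, and $E(t,h)=o(\|h\|)$ for almost every $t$.

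Dominated convergence and Gronwall's inequality give $v(T)=o(\|h\|)$. Thus $D\Phi_T(x_0)=M(T)$, whose determinant is $\exp\int_0^T\operatorname{tr}A\,dt$. The area formula for injective Lipschitz maps [17] finishes the proof. ∎

## Appendix B. Proof of Lemma 1

Extend $g$ outside $\mathcal X$ by $g(P_{\mathcal X}x,t)$. Then $r$ is continuous, and globally Lipschitz in $x$ on bounded time intervals. So there is a unique global solution. With $y=P_{\mathcal X}(x-g)$,
$$
x(t)=e^{-\gamma t}x_0+\int_0^t\gamma e^{-\gamma(t-s)}y(s)\,ds .
$$
This is a convex combination of points of $\mathcal X$ with positive weight on $x_0$, which proves both invariance claims.

Since $\dot V=\gamma\langle g,r\rangle+\partial_tV$, Proposition 1 gives (9) and (10). By (4) and (5), $(\partial_tV)_+\le n\sigma_\infty|\dot\varepsilon|$, which is integrable. As $V$ is bounded, (9) shows that $V(t)$ converges and that $\|r\|^2$ is integrable.

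In Scheme I, $g$ is Lipschitz in $(x,\mu)$ on $\mathcal X\times[\nu,\mu(0)]$. Hence $\|\dot r\|\le C(\|r\|+|\dot\varepsilon|)$ almost everywhere. Gronwall's inequality gives $\|r(t)\|\le C(\|r(s)\|+1/t)$ for $s\in[t-1,t]$. Squaring and integrating over $s$ proves (11). ∎

## Appendix C. Proof of Lemma 2

Take $T$ with $\sigma(T)>G$, and $U$ of radius less than $\nu/2$. Then $H\ge F(\hat x)-F(x^*)\ge0$ in (ii) follows from (3). Below we shrink $U$ and increase $T$ finitely many times. Split the indices into
$$
I=\{i:x^*_i=0\},\quad J=\{i:0<x^*_i<\nu\},\quad B=\{i:x^*_i=\nu\},\quad K=\{i:x^*_i>\nu\}.
$$
We may assume that $\varphi(x_i,t)=\sigma(t)$ for $i\in I$ and $\varphi(x_i,t)=0$ for $i\in K$.

**Scheme I.** Let $\varphi_i^*=\lim_{t\to\infty}\varphi(x_i^*,t)$ and $Z=J\cup B$. Since $r(t)\to0$,
$$
x^*=P_{\mathcal X}[x^*-\nabla f(x^*)-\varphi^*].
$$
For $i\in K$, this gives $\partial_if(x^*)(x_i-x_i^*)\ge0$. For $j\in Z$ we have $0<x_j^*<\upsilon_j$, so $\varphi_j^*=-\partial_jf(x^*)\le G<\sigma_\infty$. Hence $\varphi_j^*=\kappa_\infty(\nu-x_j^*)$. By continuity, we may assume that $x_j<\nu$ for $j\in J$, and that
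$$
\varphi(x_j,t)=\kappa(t)(\mu(t)-x_j)_+,\qquad r_j=-g_j\qquad(j\in Z).
$$
For $j\in Z$, put $h_j=\partial_jf(x)-\partial_jf(x^*)$ and $a_j=\varphi(x_j,t)-\varphi_j^*$. Set $h_j=a_j=0$ for $j\notin Z$. On $Z$ we have $a_j=-h_j-r_j$, so $\|a\|\le\|h\|+\|r\|$. Define
$$
\begin{aligned}
D&=f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle,\\
D'&=f(x^*)-f(x)-\langle\nabla f(x),x^*-x\rangle,\\
R&=\sum_{i\in I}(\partial_if(x^*)+\sigma(t))x_i+\sum_{i\in K}\partial_if(x^*)(x_i-x_i^*).
\end{aligned}
$$
Then $R\ge(\sigma(T)-G)\sum_{i\in I}x_i\ge0$, and
$$
\langle g,x-x^*\rangle=D+D'+R+\langle a,x-x^*\rangle.\tag{18}
$$

We first estimate the convex terms. For small $U$, the points $x-h/L$ and $x^*+h/L$ lie in $\mathcal X$. The function $z\mapsto f(z)-\langle\nabla f(x^*),z\rangle$ is minimal at $x^*$. By the descent lemma, it decreases by at least $\|h\|^2/(2L)$ from $x$ to $x-h/L$. The same argument applies with $x$ and $x^*$ exchanged. Thus
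$$
\min\{D,D'\}\ge\|h\|^2/(2L).
$$
By (12), we may fix $\kappa'$ with $L<\kappa'<\kappa(T)$, and then $q\in(L/\kappa',1)$. Young's inequality gives
$$
\frac{\|a\|^2}{\kappa'}\le\frac qL\|h\|^2+C\|r\|^2\le2q\min\{D,D'\}+C\|r\|^2.\tag{19}
$$

Next we estimate the last term in (18). For $j\in B$, we have $a_j\ge0$ and
$$
a_j(x_j-x_j^*)=-a_j^2/\kappa(t)+\varepsilon a_j .
$$
For $j\in J$, we have $a_j=-\kappa(t)(x_j-x_j^*)+O(\varepsilon)$, because $\kappa(t)-\kappa_\infty=O(\varepsilon)$. Hence
$$
a_j(x_j-x_j^*)\ge-a_j^2/\kappa(t)-C\varepsilon|a_j|\ge-a_j^2/\kappa'-C\varepsilon^2 .
$$
Substituting these bounds and (19) in (18) yields
$$
\langle g,x-x^*\rangle\ge(1-q)(D+R)+\varepsilon\sum_{j\in B}a_j-C\|r\|^2-C|J|\varepsilon^2,\tag{20}
$$
where $|J|$ is the number of elements of $J$. This proves (i).

In case (ii), $J=\emptyset$ and $H=D+R$. By (4) and $t|\dot\varepsilon|\le\beta\varepsilon$,
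$$
0\le t\,\partial_tV\le\beta\varepsilon\Big(\sum_{j\in B}a_j+\frac{\sigma_\infty}\nu\sum_{i\in I}x_i\Big)\le C\Big(\varepsilon\sum_{j\in B}a_j+H\Big).
$$
Together with (20), this proves (13). The formula for $p$ gives $V-F(x^*)=H-\|a\|^2/(2\kappa(t))$. By (19), this quantity lies between $(1-q)H-C\|r\|^2$ and $H$, which proves (14).

**Scheme II.** Only (ii) is claimed, so $J=\emptyset$. By (8), an entry that is below $\nu$ at some time decreases to zero. Hence $x_j(t)\ge\nu$ for all $t$ and all $j\notin I$. In particular, $\varphi(x_j,t)(x_j-x_j^*)\ge0$ for $j\in B$. Convexity and (5) give
$$
\langle g,x-x^*\rangle\ge f_t(x)-f_t(x^*)+\sigma\sum_{i\in I}x_i\ge H-c\eta .
$$
Since $\partial_tV\le0$, this proves (13). Finally, (5) and $\sigma\nu=\lambda$ give
$$
H\le V-F(x^*)\le H+c\eta+n\sigma\varepsilon/2,
$$
which proves (14). ∎

## Appendix D. Proof of Lemma 3

We claim that there is an integer $k$ such that some index is $(1/k)$-active whenever $t\ge k$ and $\|r(t)\|\le1/k$. Granting the claim, the times with no such index have measure at most $k+k^2\int_0^\infty\|r\|^2dt$. Any integer $m$ above this number then has the required property.

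Suppose that the claim is false. Then there are times $t_k\to\infty$ with $r(t_k)\to0$ and no $(1/k)$-active index at $t_k$. Along a subsequence,
$$
x(t_k)\to x^*,\qquad\nabla f_{t_k}(x(t_k))\to\xi,\qquad\varphi(x_j(t_k),t_k)\to\bar\varphi_j\quad\text{for all }j.
$$
We have $\|\xi\|_\infty\le G$ and $x^*=P_{\mathcal X}(x^*-\xi-\bar\varphi)$. Since $f_t\to f$ uniformly on $\mathcal X$, convexity gives
$$
f(z)\ge f(x^*)+\langle\xi,z-x^*\rangle\qquad\text{for all }z\in\mathcal X.
$$

Let $x_j^*>0$, and suppose that $\bar\varphi_j>0$. Then $x_j^*\le\nu<\upsilon_j$, so $\xi_j+\bar\varphi_j=0$. It follows that $0<\bar\varphi_j\le G<\sigma_\infty$ and $x_j(t_k)-g_j(t_k)\to x_j^*\in(0,\upsilon_j)$. Thus $j$ is $(1/k)$-active for large $k$, a contradiction.

So $\bar\varphi_j=0$ on the support of $x^*$. For such $j$ and large $k$,
$$
x_j(t_k)\ge\mu(t_k)-\varphi(x_j(t_k),t_k)/\kappa(t_k),
$$
and hence $x_j^*\ge\nu$. For $z\in\mathcal X(x^*)$, we have $\langle\xi,z-x^*\rangle=\langle\xi+\bar\varphi,z-x^*\rangle\ge0$, so $f(z)\ge f(x^*)$. By Proposition 2, $x^*$ is a $\nu$-strong local minimizer, contrary to the hypothesis. ∎

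## Appendix E. Proof of Lemma 4

Let $x$ be an interior point of $\mathcal X$ at which $r(\cdot,t)$ is differentiable. Since $\varphi(\cdot,t)$ is nonincreasing, the difference quotients of $x_i-g_i$ in the variable $x_i$ are at least $1-L_i$. After projection onto $[0,\upsilon_i]$, they are at least $\min\{0,1-L_i\}$. Hence $\partial_ir_i\ge-\max\{1,L_i\}$.

If $i$ is $0$-active, then $r_i=-g_i$ near $x$ and $\varphi$ has slope $-\kappa$ there. In this case $\partial_ir_i\ge\kappa-L_i$. Summing over $i$ gives
$$
\operatorname{div}r(x,t)\ge\kappa(t)N(x,t)-\Lambda(t).
$$
Apply Proposition 3 to the extension of $\gamma r$ from Appendix B. Almost every initial point is interior, so its solution remains interior by Lemma 1. Since $\Phi_T(\mathcal X)\subseteq\mathcal X$, the inequality follows. ∎

## References

[1] B. K. Natarajan, Sparse approximate solutions to linear systems, SIAM J. Comput. 24 (1995) 227–234.

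[2] Z. Lu, Iterative hard thresholding methods for $l_0$ regularized convex cone programming, Math. Program. 147 (2014) 125–154.

[3] W. Bian, X. Chen, A smoothing proximal gradient algorithm for nonsmooth convex regression with cardinality penalty, SIAM J. Numer. Anal. 58 (2020) 858–883.

[4] F. Wu, W. Bian, X. Xue, Smoothing fast iterative hard thresholding algorithm for $\ell_0$ regularized nonsmooth convex regression problem, arXiv:2104.13107 (2021).

[5] W. Li, W. Bian, Projection neural network for a class of sparse regression problems with cardinality penalty, arXiv:2004.00858 (2020).

[6] W. Li, W. Bian, Smoothing neural network for $L_0$ regularized optimization problem with general convex constraints, Neural Netw. 143 (2021) 678–689.

[7] Z. Wei, Q. Li, J. Wei, W. Bian, Neural network for a class of sparse optimization with $L_0$-regularization, Neural Netw. 151 (2022) 211–221.

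[8] J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht, Gradient descent converges to minimizers, arXiv:1602.04915 (2016).

[9] D. Davis, D. Drusvyatskiy, Proximal methods avoid active strict saddles of weakly convex functions, Found. Comput. Math. 22 (2022) 561–606.

[10] A.-A. Muşat, N. Boumal, A non-autonomous center-stable set theorem for saddle avoidance in optimization, arXiv:2603.02782 (2026).

[11] A. Rantzer, A dual to Lyapunov's stability theorem, Systems Control Lett. 42 (2001) 161–168.

[12] H. Kantz, P. Grassberger, Repellers, semi-attractors, and long-lived chaotic transients, Physica D 17 (1985) 75–86.

[13] A. S. Antipin, Minimization of convex functions on convex sets by means of differential equations, Differ. Equ. 30 (1994) 1365–1375.

[14] J. Bolte, Continuous gradient projection method in Hilbert spaces, J. Optim. Theory Appl. 119 (2003) 235–259.

[15] J. Diakonikolas, C. Daskalakis, M. I. Jordan, Efficient methods for structured nonconvex-nonconcave min-max optimization, in: Proc. AISTATS, 2021.

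[16] J. C. Willems, C. I. Byrnes, Global adaptive stabilization in the absence of information on the sign of the high frequency gain, in: Lecture Notes in Control and Information Sciences 62, Springer, 1984, 49–57.

[17] L. C. Evans, R. F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, 1992.
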